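\documentclass[preprint,10pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Mn}{\mathcal{M}_n}
\newcommand{\Ksq}{\mathcal{K}^{\rm sq}_n}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Us}{U^{\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Squares of skew-symmetric matrices as approximants in Schatten norms:\\ sharp bounds and hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the approximation of a real square matrix by the square of a real skew-symmetric matrix. Wan, Grossman-Ponemon and Kesari gave an explicit best approximant in the Frobenius norm, and left open whether other norms admit one. We prove that their approximant is within the factor $2^{|1-2/p|}$ of optimal in the Schatten $p$-norm for all $1\le p\le\infty$, and that this factor is sharp. In each dimension $n\ge3$, the only orthogonally invariant norms in which it is always optimal are the multiples of the Frobenius norm. We then show that no other efficient construction can be exact unless ${\rm P}={\rm NP}$: in the spectral norm, and in the Schatten $p$-norm for every rational $p\ne2$, the optimal error is NP-hard to approximate within some constant factor greater than one.
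\end{abstract}

\maketitle

\section{Introduction}

The solution of a matrix approximation problem may or may not depend on the norm. The symmetric part of a matrix is a nearest symmetric matrix in every orthogonally invariant norm~\cite{FH}, and the truncated singular value decomposition has the same universality among matrices of bounded rank~\cite{Mirsky}. For positive semidefinite approximants the Frobenius and spectral norms lead to different answers, but both can be computed efficiently~\cite{Halmos,Higham}.

Let $\Mn$ be the space of real $n\times n$ matrices, and let $\Ksq=\{K^2: K\in\Mn,\ K^\T=-K\}$. For $A\in\Mn$ and a norm $\norm{\cdot}$ we consider
\begin{equation}
\dist(A)=\min_{U\in\Ksq}\norm{A-U}.
\tag{$\mathbb{P}$}\label{P}
\end{equation}
The minimum is attained because $\Ksq$ is closed. The main theorem of Wan, Grossman-Ponemon and Kesari~\cite{WGK} states that a matrix $\Us[A]$, obtained from one spectral decomposition, solves Problem~\ref{P} in the Frobenius norm. Their concluding remarks raise the question of closed-form solutions in other norms, the spectral norm in particular.

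Our contribution has two parts. First, we extend their theorem to all Schatten $p$-norms: the error of $\Us[A]$ is at most $2^{|1-2/p|}$ times the optimum, and this constant is sharp. The case $p=2$ is the result of~\cite{WGK}. We also determine all orthogonally invariant norms for which the constant is one. Second, we show that some loss is unavoidable. For $p=\infty$ and for every rational $p\neq2$, Problem~\ref{P} has no polynomial-time approximation scheme unless ${\rm P}={\rm NP}$. If a closed form is understood to be something that can be evaluated in polynomial time, and ${\rm P}\neq{\rm NP}$, this answers the question of~\cite{WGK} in the negative for these norms.

Earlier work on Problem~\ref{P} consists, to our knowledge, of~\cite{WGK} and the study of the case $n=3$ in~\cite{Cardou}, both in the Frobenius norm. Mataigne and Absil~\cite{MA} treat the related linear problem of the nearest symmetric skew-Hamiltonian matrix. For \emph{symmetric} $A$, Problem~\ref{P} reduces to a problem about eigenvalues by Mirsky's inequality. This is a familiar technique; see~\cite[Lemma~2.1]{GNR} for the semidefinite analogue and~\cite{Wang} for a general theory of such reductions. The difficulty here comes from the skew-symmetric part of $A$, which destroys that reduction. Noferini and Poloni~\cite{NP} study when a nearness problem has a common minimizer for all unitarily invariant norms, and Wang, Li and Lim~\cite{WLL} show that generalized low-rank approximation need not have one. We know of no previous approximation factor or hardness result for Problem~\ref{P} outside the Frobenius norm.

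The results are stated in \S\ref{sec:main} and proved in \S\ref{sec:proofs}, with the proofs of three supporting lemmas deferred to the appendix. Examples follow in \S\ref{sec:examples}, and concluding remarks in \S\ref{sec:conclusion}.

\subsection{Motivating application}

Accelerometers attached to a rigid body yield a noisy estimate of $W^2+W'$, where $W$ is the skew-symmetric angular velocity matrix and $W'$ is its time derivative. In~\cite{WGK} this estimate is symmetrized and then replaced by a nearest element of $\Ksq$, whose skew-symmetric square roots estimate $W$. Our results show that the same replacement is optimal for the symmetrized data in every orthogonally invariant norm. For unsymmetrized data the choice of norm matters already when $n=3$.

\section{Preliminaries and main results}\label{sec:main}

\subsection{Definitions and notation}

\paragraph{Norms}
A norm on $\Mn$ is \emph{orthogonally invariant} if $\norm{QAQ'}=\norm{A}$ for all orthogonal $Q,Q'$. Equivalently, it is a norm of the vector of singular values that is invariant under permutations and sign changes. The Schatten norm $\norm{\cdot}_p$ is the $\ell^p$ norm of that vector, and $\dist_p$ is the corresponding value of Problem~\ref{P}. Thus $\norm{\cdot}_\infty$ is the spectral norm, and $\norm{\cdot}_2=\norm{\cdot}_F$ is the Frobenius norm, with inner product $\langle X,Y\rangle_F=\Tr X^\T Y$.

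\paragraph{Paired matrices}
For symmetric $S$, the vector $\lambda(S)$ lists the eigenvalues in non-increasing order. We call $S$ \emph{paired} if all its eigenvalues have even multiplicity. A \emph{complex structure} is a matrix that is both orthogonal and skew-symmetric. By considering each eigenspace, one sees that $S$ is paired if and only if it commutes with a complex structure. The set $\Ksq$ consists of the symmetric negative semidefinite matrices whose nonzero eigenvalues have even multiplicity~\cite{WGK}.

\subsection{Best approximants in orthogonally invariant norms}

\begin{definition}[Skew-square-spectral approximant~\cite{WGK}]\label{def}
Write $(A+A^\T)/2=N\diag(\lambda_1,\dots,\lambda_n)N^\T$ with $N$ orthogonal and $\lambda_1\ge\dots\ge\lambda_n$. Group the eigenvalues in pairs from the end: $(\lambda_{n-1},\lambda_n)$, $(\lambda_{n-3},\lambda_{n-2})$, and so on. Replace both members of each pair by the smaller of their mean and $0$. If $n$ is odd, replace $\lambda_1$ by $0$. With $D^\star$ the resulting diagonal matrix, set $\Us[A]=ND^\star N^\T\in\Ksq$.
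\end{definition}

When eigenvalues are repeated, $\Us[A]$ can depend on the choice of $N$.

\begin{theorem}\label{thm:factor}
Let $A\in\Mn$ and $C=(A-A^\T)/2$, and take any choice of $\Us[A]$.
\begin{enumerate}
\item[(a)] In every orthogonally invariant norm,
$\norm{A-\Us[A]}\le\dist(A)+\norm{C}\le2\dist(A)$.
\item[(b)] For $1\le p\le\infty$,
\[
\norm{A-\Us[A]}_p\le2^{|1-2/p|}\dist_p(A).
\]
For every $p$ and every $n\ge5$ the constant is best possible, even among inputs for which $\Us[A]$ is unique.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:only}
Fix an orthogonally invariant norm on $\Mn$. If $n\le2$, then $\Us[A]$ solves Problem~\ref{P} for every $A$. If $n\ge3$, and for every $A$ some choice of $\Us[A]$ solves Problem~\ref{P}, then the norm is a multiple of the Frobenius norm.
\end{theorem}

\begin{theorem}\label{thm:hard}
Let $p=\infty$, or let $p\ge1$ be rational with $p\ne2$. There is $\varepsilon_p>0$ such that it is NP-hard to compute, given $n$ and $A\in\Mn$, a number between $\dist_p(A)$ and $(1+\varepsilon_p)\dist_p(A)$. This holds even for integer matrices with entries of magnitude $O(n^4)$. One may take $\varepsilon_\infty=1/500$.
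\end{theorem}

Schatten norms can be evaluated to any fixed relative accuracy in polynomial time. Hence, for $\varepsilon<\varepsilon_p$, it is also NP-hard to find $U\in\Ksq$ with $\norm{A-U}_p\le(1+\varepsilon)\dist_p(A)$.

\section{Proofs}\label{sec:proofs}

\subsection{Supporting results}

We use the following known facts. In (F1) and (F2) the norm is any orthogonally invariant norm.

\begin{enumerate}
\item[(F1)] Since $\norm{T^\T}=\norm{T}$, the symmetric and skew-symmetric parts of $T$ have norm at most $\norm{T}$.
\item[(F2)] (Mirsky~\cite{Mirsky}; Weyl's inequality in the spectral norm.) For symmetric $S,S'$ we have $\norm{\diag(\lambda(S)-\lambda(S'))}\le\norm{S-S'}$.
\item[(F3)] (Pinching~\cite{Bhatia}.) If $T_1,T_2,\dots$ are the compressions of $T$ to mutually orthogonal subspaces and $1\le p<\infty$, then $\sum_j\norm{T_j}_p^p\le\norm{T}_p^p$.
\item[(F4)] (Clarkson--McCarthy~\cite{McCarthy}.) For $2\le p<\infty$,
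\[
2\bigl(\norm{X}_p^p+\norm{Y}_p^p\bigr)\le\norm{X+Y}_p^p+\norm{X-Y}_p^p\le2^{p-1}\bigl(\norm{X}_p^p+\norm{Y}_p^p\bigr).
\]
Both inequalities are reversed for $1\le p\le2$.
\item[(F5)] (Quadratic residual bound~\cite{Mathias,LiLi}.) If the spectra of the symmetric matrices $S_1,S_2$ are at distance at least $g>0$, then corresponding ordered eigenvalues of $\left(\begin{smallmatrix}S_1&E\\E^\T&S_2\end{smallmatrix}\right)$ and $S_1\oplus S_2$ differ by at most $\norm{E}_\infty^2/g$.
\item[(F6)] (Feige~\cite[\S2.1]{Feige}.) Consider Boolean formulas in conjunctive normal form in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\delta>0$ it is NP-hard to distinguish satisfiable formulas from those for which every assignment violates at least a fraction $\delta$ of the clauses. We call the latter \emph{$\delta$-unsatisfiable}.
\end{enumerate}

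The first lemma is a direct application of (F2).

\begin{lemma}\label{lem:sym}
If $B$ is symmetric and $U\in\Ksq$, then $\norm{B-\Us[B]}\le\norm{B-U}$ in every orthogonally invariant norm.
\end{lemma}

The second lemma turns the single constraint $U\in\Ksq$ into many independent constraints on small blocks.

\begin{definition}
A \emph{block system} consists of diagonal matrices $B_1,\dots,B_q$ with entries in $\{0,\pm2\}$, whose orders are even and sum to $n$, and a skew-symmetric $C\in\Mn$ with $\norm{C}_\infty\le1$. A symmetric $X\in\Mn$ is \emph{admissible} if $B_j-X_j$ is paired for every $j$, where $X_j$ is the $j$th diagonal block of $X$. The off-diagonal blocks of $X$ are unrestricted.
\end{definition}

\begin{lemma}\label{lem:blocks}
Given a block system and $M\ge20$, put $L=Mn^3$ and $A=\bigoplus_{j=1}^q(B_j-jLI)+C$. Let $1\le p\le\infty$.
\begin{enumerate}
\item[(a)] If $X$ is diagonal and admissible, with $\norm{X}_\infty\le1$, then $\dist_p(A)\le\norm{X+C}_p$.
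\item[(b)] There is an admissible $X$ with $\norm{X+C}_p\le\dist_p(A)+18/M$.
\end{enumerate}
\end{lemma}

The third lemma is related to the inequalities for Cartesian decompositions in~\cite{BK}. What we need is its remainder term, whose constant does not depend on $n$.

\begin{lemma}\label{lem:comm}
Let $2<p<\infty$ and let $J$ be a complex structure. Let $X,\Sigma$ be symmetric, and suppose that $\Sigma$ has eigenvalues in $\{0,\pm1\}$ and $\langle X-\Sigma,\Sigma\rangle_F=0$. Then
\[
\norm{X+J}_p^p\ge\Tr\,(I+\Sigma^2)^{p/2}+\frac{p-2}{128}\,\norm{\Sigma J-J\Sigma}_F^2 .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:factor}}

\begin{proof}
Let $B=A-C$, let $U$ solve Problem~\ref{P}, and put $X=B-U$ and $X^\star=B-\Us[A]$. By Lemma~\ref{lem:sym}, $\norm{X^\star}\le\norm{X}$.
\begin{enumerate}
\item By (F1), both $\norm{X}$ and $\norm{C}$ are at most $\norm{X+C}=\dist(A)$. The triangle inequality for $X^\star+C$ gives (a), and hence the inequality in (b) for $p=\infty$.

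\item Let $p<\infty$. For symmetric $Y$ we have $\norm{Y-C}_p=\norm{Y+C}_p$. So by (F4),
\[
\min(1,2^{p-2})\bigl(\norm{Y}_p^p+\norm{C}_p^p\bigr)\le\norm{Y+C}_p^p\le\max(1,2^{p-2})\bigl(\norm{Y}_p^p+\norm{C}_p^p\bigr).
\]
The upper bound for $X^\star$ and the lower bound for $X$ give $\norm{X^\star+C}_p^p\le2^{|p-2|}\norm{X+C}_p^p$.

\item For sharpness let $n\ge5$, $B=\diag(0,\dots,0,-2,-2,-2)$ and $C=e_1e_n^\T-e_ne_1^\T$, where the $e_i$ are the standard basis vectors. Choosing $N$ to be a suitable permutation matrix gives $X^\star=e_ie_i^\T-e_je_j^\T$ for any $i\le n-3<j$. For $(i,j)=(1,n)$ the only nonzero singular value of $X^\star+C$ is $2$. For $(i,j)=(2,n-1)$ the nonzero singular values are $1,1,1,1$. The larger of the errors $2$ and $4^{1/p}$ is $2^{|1-2/p|}$ times the smaller, so one of the two choices gives equality in (b).

\item\label{step:tie} For any $A$ and any choice of $N$, put $A_t=A+tN\diag(n,\dots,1)N^\T$ with $t>0$. Its symmetric part has simple eigenvalues, so $\Us[A_t]$ is unique. As $t\to0$, $\Us[A_t]$ tends to the chosen $\Us[A]$ and $\dist(A_t)$ tends to $\dist(A)$. This proves the last assertion.\qedhere
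\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:only}}

\begin{proof}
The case $n=1$ is trivial. For $n=2$ we have $\Ksq=\{\mu I:\mu\le0\}$. Write $A-\mu I=sI+Z$ with $\Tr Z=0$. The adjugate $sI-Z$ has the same singular values as $sI+Z$, so the error is an even convex function of $s=\frac12\Tr A-\mu$. It is therefore minimized at $\mu=\min(\frac12\Tr A,0)$, which gives $\Us[A]$.

Now let $n\ge3$ and assume the hypothesis. By Step~\ref{step:tie} of the preceding proof, \emph{every} choice of $\Us[A]$ is optimal. Put $\varphi(s)=\norm{\diag(s)}$.
\begin{enumerate}
\item Given $s_1\ge\dots\ge s_n\ge0$, set $b=s_{n-1}$, $d=(s_1+s_n)/2$, $c=(s_1-s_n)/2$, and
\[
A_0=\begin{pmatrix}-b&0&0\\0&-b&c\\0&-c&-b-2d\end{pmatrix}.
\]
We extend $A_0$ to a block diagonal $A\in\Mn$. If $n$ is even, place the $1\times1$ block $(s_2)$ before $A_0$. Arrange the unused $s_i$ in pairs $(d_j+c_j,d_j-c_j)$, $j\ge1$, and append the blocks $\left(\begin{smallmatrix}d_j&c_j\\-c_j&-d_j\end{smallmatrix}\right)-jLI$. For large $L$ the symmetric part of $A$ is diagonal with non-increasing entries.

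\item We may take $N$ to be the identity, or the transposition of the first two coordinates of $A_0$. The two residuals $A-\Us[A]$ agree outside $A_0$, where their singular values are $s_2,\dots,s_{n-2}$. (For even $n$ this uses $s_2-b\ge0$.) In the position of $A_0$ they are, respectively,
\[
(-b)\oplus\begin{pmatrix}d&c\\-c&-d\end{pmatrix}
\qquad\text{and}\qquad
(d)\oplus\begin{pmatrix}-b&c\\-c&-d\end{pmatrix}.
\]
So the first residual has singular values $s$. Let $s'$ list those of the second. Then $s$ and $s'$ have the same Euclidean length, and $\varphi(s')=\varphi(s)$ by optimality. Since $\left\|\left(\begin{smallmatrix}x&c\\-c&y\end{smallmatrix}\right)\right\|_4^4=x^4+y^4+2c^4+4c^2(x^2+y^2-xy)$, we also have
\begin{equation}\label{eq:four}
\sum_i(s_i')^4-\sum_is_i^4=4c^2(b+d)(b-2d)\le0 .
\end{equation}

\item Fix a nonzero $T\in\Mn$. Among the non-increasing, nonnegative vectors $s$ with $\varphi(s)=\norm{T}$ and Euclidean length $\norm{T}_F$, choose one minimizing $\sum s_i^4$. By \eqref{eq:four}, any minimizer has $c=0$ or $b=2d$. That is, it is constant or of the form $(b,\dots,b,0)$. In the second case $s'$ is also a minimizer. It has no zero entry, because $b$, $d$ and $bd+c^2$ are positive, so it is constant. In both cases $\norm{T}=\norm{T}_F\,\varphi(1,\dots,1)/\sqrt n$.\qedhere
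\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
Take a formula as in (F6), with $m$ clauses and hence $3m/5$ variables. We construct in polynomial time a block system and specify a number $a\ge1$ such that, for a constant $\gamma=\gamma(p)>1$:
\begin{enumerate}
\item[(Y)] if the formula is satisfiable, some diagonal admissible $X$ with entries in $\{0,\pm1\}$ has $\norm{X+C}_p\le a$;
\item[(N)] if it is $\delta$-unsatisfiable, every admissible $X$ has $\norm{X+C}_p\ge\gamma a$.
\end{enumerate}
The entries of $C$ will be rational, with a common denominator depending only on $p$, and $a$ will be computable in polynomial time to any fixed relative accuracy.

This suffices. Choose $0<\varepsilon_p<\gamma-1$ and an integer $M\ge20$ with $\gamma-18/M>1+\varepsilon_p$. The matrix $A$ of Lemma~\ref{lem:blocks} satisfies $\dist_p(A)\le a$ in case (Y) and $\dist_p(A)\ge(\gamma-18/M)a$ in case (N), so an estimate within the factor $1+\varepsilon_p$ separates the cases. Because $\Ksq$ is a cone we may clear denominators, which gives integer entries of magnitude $O(n^4)$.

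In the first two cases below there is one block for each variable and one for each clause. Certain coordinates on which $B_j$ vanishes are called \emph{ports}. The block of a variable $x$ has two ports, labeled $x$ and $\neg x$. The block of a clause has three, labeled by its literals. Join each clause port by an edge to the variable port with the same label. Let $G$ be the skew-symmetric matrix with $G_{ik}=1=-G_{ki}$ when the clause port $i$ is joined to the variable port $k$, and with zeros elsewhere. The edges form disjoint stars with at most five leaves, so
\[
\norm{G}_\infty\le\sqrt5,\qquad\norm{G}_F^2=6m .
\]
Two blocks are joined by at most one edge.

\medskip\noindent\textit{Case 1: $p=\infty$.}
Use $B_j=\diag(2,0,0,-2)$ for variables and $B_j=\diag(0,0,0,-2)$ for clauses. Let $C=cG$ with $c=1/50$, and let $a=1+5c^2$.
\begin{enumerate}
\item Fix a satisfying assignment. In a variable block let $X$ be $1$ on the first coordinate and the true port, and $-1$ on the last coordinate and the false port. In a clause block let $X$ be $1$ on one true port, $-1$ on the last coordinate, and $0$ elsewhere. Then $X$ is admissible.

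On each star the diagonal entries of $X$ lie in $\{0,1\}$ or in $\{0,-1\}$, so there $X$ is within $\frac12$ of $\frac12I$ or of $-\frac12I$. Since $C$ is skew-symmetric, $\norm{\pm\frac12I+C}_\infty\le(\frac14+5c^2)^{1/2}$. The matrix $X+C$ is a direct sum over stars and single coordinates. Hence
$\norm{X+C}_\infty\le\frac12+(\frac14+5c^2)^{1/2}\le a$, which is (Y).

\item Let $X$ be admissible and $\rho=\norm{X+C}_\infty\ge\norm{X}_\infty$. In a clause block, the last diagonal entry shows that the least eigenvalue of $B_j-X_j$ is at most $\rho-2$. This eigenvalue is multiple, so it has a unit eigenvector $u$ with last coordinate zero. Then $u^\T Xu\ge2-\rho$.

Likewise, in a variable block the largest eigenvalue of $B_j-X_j$ is at least $2-\rho$ and has a unit eigenvector $v$ with first coordinate zero. If $h$ is the last coordinate of $v$, then $v^\T Xv\le\rho-2-2h^2$.

\item For each variable, choose a port on which the squared coordinate of $v$ is at least $(1-h^2)/2$, and make its literal false. If the formula is unsatisfiable, some clause is violated. Its vector $u$ has squared coordinate at least $1/3$ on some port. For the vector $v$ of the variable joined to that port,
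\[
|u^\T Cv|\ge c\sqrt{(1-h^2)/6}\ge c(1-h^2)/\sqrt6 .
\]
Choose the sign of $v$ so that $u^\T Cv\ge0$. As $u$ and $v$ are orthonormal,
\[
\rho\ge\tfrac12(u-v)^\T(X+C)(u+v)=\tfrac12(u^\T Xu-v^\T Xv)+u^\T Cv\ge2-\rho+h^2+\frac{c(1-h^2)}{\sqrt6}.
\]
Thus $\rho\ge1+c/(2\sqrt6)$. This is (N), with $\gamma=\bigl(1+\frac1{100\sqrt6}\bigr)/1.002>1.002$.
\end{enumerate}

\medskip\noindent\textit{Case 2: $1\le p<2$.}
Use $B_j=\diag(2,0,0,0)$ for variables and $B_j=\diag(2,0,0,0,0,-2)$ for clauses. In each block one zero coordinate is not a port. Let $C=cG$, where $c\in(0,1/5]$ is a rational constant so small that
\begin{equation}\label{eq:c}
(1+21c^2)^p<1+\delta c^p/6 .
\end{equation}
Such a $c$ exists because $p<2$. Put $r=2(3m/5)+4m=26m/5$ and $a=r^{1/p}(1+21c^2)$.
\begin{enumerate}
\item Fix a satisfying assignment. In a variable block let $X$ be $1$ on the first coordinate and $-1$ on the true port. In a clause block select one true port; let $X$ be $1$ and $-1$ on the other two ports, $1$ on the first coordinate, and $-1$ on the last. All other entries are zero. Then $X$ is admissible, has rank $r$, and is nonzero on at least one end of every edge.

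Listing the support of $X$ first, we therefore have
\[
T:=X+C=\begin{pmatrix}T_{11}&T_{12}\\T_{21}&0\end{pmatrix},\qquad
\norm{T_{11}^{-1}}_\infty\le2,\qquad\norm{T_{12}}_\infty=\norm{T_{21}}_\infty\le\sqrt5\,c .
\]
The matrix $E=0\oplus T_{21}T_{11}^{-1}T_{12}$ has rank at most $r$ and $\norm{E}_\infty\le10c^2$, and $T+E$ has rank $r$. Also $\norm{T}_F=(r+6mc^2)^{1/2}\le\sqrt r\,(1+c^2)$. H\"older's inequality now gives (Y):
\[
\norm{T}_p\le r^{1/p-1/2}\norm{T+E}_F+\norm{E}_p\le r^{1/p}(1+21c^2).
\]

\item Let $X$ be admissible, and let $H_j$ be a complex structure commuting with $B_j-X_j$. In block $j$ choose an $H_j$-invariant subspace $V_j$ that contains the range of $B_j$ and has dimension $2\operatorname{rank}B_j$. (Take the span of that range and its image under $H_j$, and add an invariant plane if needed.) The compression of $B_j-X_j$ to $V_j$ commutes with the restriction of $H_j$, so it is paired. The compression of $B_j$ has eigenvalues $(2,0)$ or $(2,0,0,-2)$. Since $|2-\mu|^p+|\mu|^p\ge2$ for all real $\mu$, (F2) shows that the $p$th power of the $p$-norm of the compression of $X$ to $V_j$ is at least $\dim V_j$. These dimensions sum to $r$.

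\item The dimension of $V_j\cap\ker B_j$ is $\operatorname{rank}B_j$, which is one less than the number of ports. So there is a unit vector $w_j$, supported on the ports of block $j$, that is orthogonal to $V_j$. Let $W$ have the $w_j$ as columns. Apply (F3) to the $V_j$ and the range of $W$, and then (F1). Using $\norm{W^\T GW}_\infty\le\sqrt5$, we get
\begin{equation}\label{eq:pinch}
\norm{X+C}_p^p\ge r+c^p\norm{W^\T GW}_p^p\ge r+\frac{c^p}{\sqrt5}\norm{W^\T GW}_F^2 .
\end{equation}

\item Let each block independently pick a port, with probabilities given by the squared coordinates of $w_j$. Two blocks share at most one edge, so the expected number of edges with both ends picked is $\frac12\norm{W^\T GW}_F^2$. Make the literal picked by each variable block false. Every violated clause then contributes such an edge. For a $\delta$-unsatisfiable formula this gives $\norm{W^\T GW}_F^2\ge2\delta m$, and \eqref{eq:pinch} yields $\norm{X+C}_p^p\ge r(1+\delta c^p/6)$. By \eqref{eq:c}, (N) holds.
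\end{enumerate}

\medskip\noindent\textit{Case 3: $2<p<\infty$.}
\begin{enumerate}
\item We first apply a standard reduction to Schaefer's one-in-three problem~\cite{Schaefer}. Call a triple of Boolean unknowns \emph{exact} if precisely one of them is true. For each variable $x$, introduce the unknowns $x,\neg x,f,g,h,i$ and the triples
\[
\{f,g,h\},\quad\{f,g,i\},\quad\{f,h,i\},\quad\{x,\neg x,g\}.
\]
These are all exact if and only if $f$ is true, $g,h,i$ are false, and $x,\neg x$ have opposite values. For each clause $\ell_1\vee\ell_2\vee\ell_3$, introduce unknowns $z_1,\dots,z_4$ and the triples
\[
\{\neg\ell_1,z_1,z_2\},\quad\{z_2,\ell_2,z_3\},\quad\{z_3,z_4,\neg\ell_3\}.
\]
Given consistent values of the literals, these can be made exact if and only if the clause holds.

Call these $38m/5$ unknowns and $27m/5$ triples \emph{main}. For a satisfiable formula, all main triples can be made exact. For a $\delta$-unsatisfiable formula, at least $\delta m/5$ fail under any assignment, because each triple affects at most five clauses.

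For each main unknown $y$, add a \emph{private} triple $\{y,y',y''\}$ with two new unknowns. It can be made exact whatever the value of $y$. There are now $13m$ triples, and each unknown $y$ lies in $k_y\le7$ of them.

\item Give each triple a left block and a right block, both with $B_j=\diag(0,0,0,-2)$, and list all left blocks first. The three zero coordinates of a block are ports, labeled by the members of the triple. Define a symmetric orthogonal matrix $O$ on the coordinates of one side as follows. It fixes the fourth coordinate of every block, and on the $k_y$ ports labeled $y$ it is the reflection $I-(2/k_y)\mathbf 1\mathbf 1^\T$, where $\mathbf 1$ is the vector of ones. Then
\[
C=\begin{pmatrix}0&-O\\O&0\end{pmatrix}
\]
is a complex structure. Define $a$ by $a^p=52m(1+2^{p/2})$.

Suppose that $\Sigma$ is block diagonal, with each of its $26m$ blocks of the form
\begin{equation}\label{eq:sigma}
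uu^\T-e_4e_4^\T,\qquad u\text{ a unit vector supported on the ports}.
\end{equation}
Then $\Tr\,(I+\Sigma^2)^{p/2}=a^p$.

\item If all triples are exact, let $X$ be $1$ on true ports, $0$ on false ports, and $-1$ on fourth coordinates. Then $X$ is admissible, has the form \eqref{eq:sigma}, and commutes with $C$. So $(X+C)^\T(X+C)=I+X^2$ and $\norm{X+C}_p=a$, which is (Y).

\item Let $X$ be admissible. In block $j$, take a complex structure $H_j$ commuting with $B_j-X_j$, and put $u=H_je_4$. This is a unit vector orthogonal to $e_4$, and the quadratic form of $B_j-X_j$ has the same value at $u$ and $e_4$. Hence $u^\T X_ju-e_4^\T X_je_4=2$. The matrix $\Sigma$ defined by \eqref{eq:sigma} thus satisfies $\langle X-\Sigma,\Sigma\rangle_F=0$, and Lemma~\ref{lem:comm} gives
\begin{equation}\label{eq:excess}
\norm{X+C}_p^p\ge a^p+\frac{p-2}{128}\norm{\Sigma C-C\Sigma}_F^2 .
\end{equation}

\item Let $t$ be a main triple and $y\in t$. Let $u$ be the vector chosen in the left block of $t$, and $v$ the one chosen in the right block of the private triple of $y$. Let $e$ and $e'$ be the coordinate vectors of the ports labeled $y$ in these two blocks. The two triples share only $y$, so the block of $C$ mapping the first to the second is $-(2/k_y)e'e^\T$. The same block of $\Sigma C-C\Sigma$ is
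\[
-\frac2{k_y}\Bigl((v^\T e')\,ve^\T-(u^\T e)\,e'u^\T\Bigr).
\]
With $\alpha_{ty}=(u^\T e)^2$ and $\beta_y=(v^\T e')^2$, its squared Frobenius norm is $(4/k_y^2)(\alpha_{ty}+\beta_y-2\alpha_{ty}\beta_y)$. Different pairs $(t,y)$ give different blocks, so
\begin{equation}\label{eq:mismatch}
\norm{\Sigma C-C\Sigma}_F^2\ge\frac4{49}\sum_{t\ {\rm main}}\ \sum_{y\in t}(\alpha_{ty}+\beta_y-2\alpha_{ty}\beta_y).
\end{equation}

\item Independently, make each main unknown $y$ true with probability $\beta_y$, and let each main triple $t$ pick one member, with probabilities $\alpha_{ty}$. The sum in \eqref{eq:mismatch} is the expected number of pairs $(t,y)$ for which exactly one of the events ``$t$ picks $y$'' and ``$y$ is true'' occurs. A triple with no such pair is exact. For a $\delta$-unsatisfiable formula the sum is therefore at least $\delta m/5$. Since $a^p$ is a constant multiple of $m$, \eqref{eq:excess} gives (N).\qedhere
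\end{enumerate}
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Example 1}
It is observed in~\cite{WGK} that, for $A=-I\in\mathcal M_3$, every matrix $-I+ww^\T$ with $w$ a unit vector is a best approximant. Add a skew-symmetric part:
\[
A=\begin{pmatrix}-1&0&0\\0&-1&1\\0&-1&-1\end{pmatrix}.
\]
The possible matrices $\Us[A]$ are unchanged. For $w=e_1$ the residual has singular values $1,1,1$, and for $w=e_2$ it has singular values $(\sqrt5\pm1)/2$ and $0$. Both Frobenius errors are $\sqrt3$. The spectral errors are $1$ and $(\sqrt5+1)/2$, while the errors for $p=1$ are $3$ and $\sqrt5$. Each choice thus fails to be optimal in one of these norms.

\paragraph{Example 2}
Let $n=5$ and $A=\diag(0,0,-2,-2,-2)+e_1e_5^\T-e_5e_1^\T$. Two choices of $\Us[A]$ are
\[
U_1=\diag(-1,0,-2,-2,-1),\qquad U_2=\diag(0,-1,-2,-1,-2),
\]
with errors $2$ and $4^{1/p}$. Theorem~\ref{thm:factor}(b), applied to the worse choice, shows that the better one is optimal. So $U_1$ solves Problem~\ref{P} exactly when $p\le2$, and $U_2$ exactly when $p\ge2$.

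\section{Concluding remarks}\label{sec:conclusion}

One spectral decomposition solves Problem~\ref{P} up to the factor $2^{|1-2/p|}$ in all Schatten norms at once. For $p=\infty$ and rational $p\ne2$, no polynomial-time method can bring the factor arbitrarily close to one unless ${\rm P}={\rm NP}$. Two questions are left open.
\begin{enumerate}
\item The constants $\varepsilon_p$ are small, and we have not tried to optimize them. We do not know the best factor attainable in polynomial time. In the spectral norm, assuming ${\rm P}\ne{\rm NP}$, it lies between $1.002$ and $2$.
\item Theorem~\ref{thm:hard} concerns growing $n$. For $n=3$, Theorem~\ref{thm:only} shows that Definition~\ref{def} does not solve the spectral norm problem, but it does not exclude a different formula special to that dimension.
\end{enumerate}

\appendix
\section{Proofs of the supporting lemmas}

\subsection{Proof of Lemma~\ref{lem:sym}}

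\begin{proof}
By (F2), $\norm{B-U}\ge\norm{\diag(\lambda(B)-\lambda(U))}$. Group the indices as in Definition~\ref{def}. On each pair $\lambda(U)$ has a constant value $\mu\le0$, and for odd $n$ its first entry is $0$. If the corresponding pair in $\lambda(B)$ is $(b+d,b-d)$, then the pair of differences is $(s+d,s-d)$ with $s=b-\mu$. Note that $|s|\ge\max(b,0)$.

Replacing $s$ by $-s$ swaps these two entries and changes their signs. With the other entries fixed, the norm is therefore an even convex function of $s$, and it does not increase when $s$ is replaced by $\max(b,0)$. Doing this for each pair in turn produces the eigenvalues of $B-\Us[B]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:blocks}}

\begin{proof}
Put $B=A-C$. In (a), the matrix $B-X$ is paired and negative definite, so it lies in $\Ksq$, and the claim follows. We turn to (b).
\begin{enumerate}
\item Comparison with $\bigoplus_j(-jLI)\in\Ksq$ gives $\dist_p(A)\le3n$. Let $U$ be a minimizer and $Y=B-U$. By (F1), $\norm{Y}_\infty\le3n$.

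\item Fix $j$. Let $U_j$ be the $j$th diagonal block of $U$, and $U_j'$ the complementary principal submatrix. The block connecting them has spectral norm at most $3n$, because $B$ is diagonal. By Weyl's inequality, the eigenvalues of $U_j$ are within $3n+2$ of $-jL$. Those of $U_j'$ are within $3n+2$ of the numbers $-kL$, $k\ne j$, each repeated as often as the order of $B_k$. The two spectra are therefore at distance at least $L-6n-4\ge L/2$.

\item All blocks have even order. So, in the ordered spectrum of $U_j\oplus U_j'$, the eigenvalues of $U_j$ occupy an even number of consecutive positions, starting at an odd index. By (F5) they are within $18n^2/L$ of the eigenvalues of $U$ in the same positions. Since $n$ is even, $U$ is paired, and these eigenvalues of $U$ are equal in consecutive pairs. Hence $U_j+F_j$ is paired for some symmetric $F_j$ with $\norm{F_j}_\infty\le18n^2/L$.

\item Let $X=Y-\bigoplus_jF_j$. Then $B_j-X_j=U_j+F_j+jLI$ is paired, so $X$ is admissible. Finally, $\norm{X-Y}_p\le18n^3/L=18/M$.\qedhere
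\end{enumerate}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comm}}

\begin{proof}
Put $\theta=p/2>1$, $T=X+J$, $E=X-\Sigma$, $R=(I+\Sigma^2)^{1/2}$ and $P=(T^\T T)^{1/2}$.
\begin{enumerate}
\item For $y>0$ we have $y^\theta\ge y+(\theta-1)y\log y$ and $y\log y\ge2y-2\sqrt y$. Therefore $y^\theta-1-\theta(y-1)\ge(\theta-1)(\sqrt y-1)^2$. Setting $y=t/s$, we obtain for $t\ge0$ and $s\ge1$
\[
t^\theta\ge s^\theta+\theta s^{\theta-1}(t-s)+(\theta-1)(\sqrt t-\sqrt s)^2 .
\]

\item We pass to traces as in Klein's inequality. Let $Z$ be positive semidefinite. Apply the last inequality to each eigenvalue $t$ of $Z$ and each eigenvalue $s$ of $R^2$, multiply by the squared inner product of the corresponding vectors of two orthonormal eigenbases, and sum. This gives
\[
\Tr Z^\theta\ge\Tr R^p+\theta\Tr\bigl(R^{p-2}(Z-R^2)\bigr)+(\theta-1)\norm{Z^{1/2}-R}_F^2 .
\]

\item The matrices $T^\T T$ and $TT^\T$ have mean $I+X^2$. Averaging over these two choices of $Z$, and dropping one nonnegative term, we get
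\[
\norm{T}_p^p\ge\Tr R^p+\theta\Tr\bigl(R^{p-2}(\Sigma E+E\Sigma+E^2)\bigr)+\frac{\theta-1}2\norm{P-R}_F^2 .
\]
Now $R^{p-2}\Sigma=\Sigma R^{p-2}=2^{\theta-1}\Sigma$ and $\langle E,\Sigma\rangle_F=0$, so the terms linear in $E$ vanish. Also $\Tr(R^{p-2}E^2)\ge\norm{E}_F^2$, since the eigenvalues of $R$ are at least $1$. Thus
\begin{equation}\label{eq:rem}
\norm{T}_p^p-\Tr R^p\ge\frac{\theta-1}4\bigl(\norm{E}_F+\norm{P-R}_F\bigr)^2 .
\end{equation}

\item Write $T=QP$ with $Q$ orthogonal. Put $T_0=\Sigma+J$ and $D=T_0-QR=Q(P-R)-E$. Then
\[
\Sigma J-J\Sigma=T_0^\T T_0-R^2=T_0^\T D+D^\T QR .
\]
Both $T_0$ and $R$ have spectral norm at most $2$, so $\norm{\Sigma J-J\Sigma}_F\le4\bigl(\norm{E}_F+\norm{P-R}_F\bigr)$. Substituting in \eqref{eq:rem} gives the constant $(\theta-1)/64=(p-2)/128$.\qedhere
\end{enumerate}
\end{proof}

\begin{thebibliography}{99}
\bibitem{WGK} Y.~Wan, B.~E. Grossman-Ponemon, H.~Kesari, Approximating a matrix as the square of a skew-symmetric matrix, with application to estimating angular velocity from acceleration data, arXiv:2504.11590 (2025).
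\bibitem{FH} K.~Fan, A.~J. Hoffman, Some metric inequalities in the space of matrices, Proc. Amer. Math. Soc. 6 (1955) 111--116.
\bibitem{Mirsky} L.~Mirsky, Symmetric gauge functions and unitarily invariant norms, Quart. J. Math. 11 (1960) 50--59.
\bibitem{Halmos} P.~R. Halmos, Positive approximants of operators, Indiana Univ. Math. J. 21 (1972) 951--960.
\bibitem{Higham} N.~J. Higham, Computing a nearest symmetric positive semidefinite matrix, Linear Algebra Appl. 103 (1988) 103--118.
\bibitem{Cardou} P.~Cardou, G.~Fournier, P.~Gagnon, A nonlinear program for angular-velocity estimation from centripetal-acceleration measurements, IEEE/ASME Trans. Mechatronics 16 (2011).
\bibitem{MA} S.~Mataigne, P.-A. Absil, A Jacobi-like algorithm for normal matrices by the skew-symmetric part, arXiv:2605.26317 (2026).
\bibitem{GNR} P.~J. Goulart, Y.~Nakatsukasa, N.~Rontsis, Accuracy of approximate projection to the semidefinite cone, arXiv:1908.01606 (2019).
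\bibitem{Wang} R.~T. Wang, Matrix nearness problems via Lie algebra, arXiv:2611.28046 (2026).
\bibitem{NP} V.~Noferini, F.~Poloni, Matrix nearness problems revisited, arXiv:2610.40313 (2026).
\bibitem{WLL} R.~T. Wang, C.-K. Li, L.-H. Lim, Generalized matrix nearness problems II, arXiv:2605.30181 (2026).
\bibitem{Bhatia} R.~Bhatia, Matrix Analysis, Springer, New York, 1997.
\bibitem{McCarthy} C.~A. McCarthy, $c_p$, Israel J. Math. 5 (1967) 249--271.
\bibitem{Mathias} R.~Mathias, Quadratic residual bounds for the Hermitian eigenvalue problem, SIAM J. Matrix Anal. Appl. 19 (1998) 541--550.
\bibitem{LiLi} C.-K. Li, R.-C. Li, A note on eigenvalues of perturbed Hermitian matrices, Linear Algebra Appl. 395 (2005) 183--190.
\bibitem{Feige} U.~Feige, A threshold of $\ln n$ for approximating set cover, J. ACM 45 (1998) 634--652.
\bibitem{BK} R.~Bhatia, F.~Kittaneh, Cartesian decompositions and Schatten norms, Linear Algebra Appl. 318 (2000) 109--116.
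\bibitem{Schaefer} T.~J. Schaefer, The complexity of satisfiability problems, in: Proc. 10th ACM Symposium on Theory of Computing, 1978, pp.~216--226.
\end{thebibliography}

\end{document}
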